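# Recovery Guarantees for Phaseless Millimeter Wave Beam Alignment: A Direct Counting Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the sparse bipartite graph code (SBG-Code) of Li, Fang, Duan, Chen and Li, which recovers the support and magnitudes of a $K$-sparse millimeter wave (mmWave) channel from phaseless measurements. Its recovery probability was originally derived from an extremal result on bipartite graphs, proved by edge pruning, a multinomial enumeration, and an induction on symmetric polynomials. We prove the recovery theorem with none of these steps, by holding the graph fixed and letting the support move. We also prove the extremal result, with its equality case, by deleting one right node and comparing a power function with its tangent line. Finally, a union bound gives the $\mathcal O(K^2)$ sample complexity with a smaller constant. All proofs are self-contained.

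**Index Terms**—Beam alignment, phaseless decoding, sparse bipartite graphs, perfect hashing.

## I. Introduction

A mmWave link relies on narrow beams to overcome path loss, so the directions of the propagation paths must be found before data can be sent. Testing all $N$ candidate directions is slow. Only a small number $K$ of them carry a path, which makes compressive training attractive, but carrier frequency offset leaves only the magnitudes of the measurements usable.

Several methods work with magnitudes alone. Agile-Link [2] finds the path directions from $\mathcal O(K\log N)$ measurements. PhaseCode [3] uses a sparse-graph code to perform noiseless phase retrieval from $\mathcal O(K)$ measurements. Li *et al.* [1] introduced SBG-Code, which takes $\mathcal O(K^2)$ measurements and has a very simple decoder. Related random scanning designs were later developed for links assisted by reflecting surfaces [4].

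In this paper, we simplify the analysis of SBG-Code without changing the scheme or adding assumptions. The main result of [1], its Theorem 1, gives the probability of exact recovery. We prove it in two short paragraphs. The accompanying Proposition 1 of [1] says that equal-size groups are the best design, and it accounts for most of the original argument. Our proof of the theorem does not use it. So that nothing is lost, we give it a separate short proof.

The ideas we use have classical sources. Counting the sets that a partition separates is standard in perfect hashing (see, e.g., [5]), and our union bound is the usual birthday estimate. For disjoint groups, the inequality in Proposition 1 is a case of Maclaurin's inequality [6, Thm. 52]. In general it is a case of Zykov's bound on clique counts [7], of which Wood [8] gives an inductive proof. Removing one variable and finishing with Bernoulli's inequality is a well-known proof of the arithmetic–geometric mean (AM-GM) inequality, and Ben-Ari and Conrad [9] treat Maclaurin's inequalities in that spirit. We apply this device to the bipartite graph itself. None of these results is assumed below.

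Section II states the problem, and Section III reviews the existing analysis. Section IV describes SBG-Code. The results appear in Section V and the conclusions in Section VI. The two proofs are in the appendices.

## II. System Model

A transmitter with $N$ antennas and $R$ radio frequency chains serves a receiver with an omni-directional antenna. In the beam space, the channel is a vector $\boldsymbol x\in\mathbb C^N$ whose support $S$ has $K\ge1$ elements. Noiseless training over $T$ time slots produces

$$\boldsymbol y=|\boldsymbol A\boldsymbol x|, \tag{1}$$

where the modulus is taken entrywise. The hardware allows at most $R$ nonzero entries in each row of the $T\times N$ matrix $\boldsymbol A$. The receiver knows $\boldsymbol A$ but not $K$, and seeks $\boldsymbol z\triangleq|\boldsymbol x|$.

The matrix is described through bipartite graphs with left nodes $1,\dots,N$ and $M$ right nodes. Following [1], a right node is a *nullton*, a *singleton* or a *multiton* when it has zero, one or several neighbors in $S$. A graph without multitons is an *NM-graph*.

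## III. Review of Existing Analysis

The probability that a graph is an NM-graph is analyzed in [1, App. A] in three stages.

1. Edges are pruned until every left node has degree one.
2. The partitions of all $N$ left nodes with prescribed part sizes are enumerated, both with and without the NM requirement. The ratio of these multinomial expressions reduces to an elementary symmetric polynomial in the part sizes, divided by $\binom NK$.
3. This polynomial is bounded by induction on $K$. Each step expands a product, regroups it as a sum of ratios of part sizes, and applies AM-GM to $K(K-1)$ ratios at a time.

The recovery theorem is then read off from the equality case.

This route can be shortened with known tools. The theorem strictly needs only stage 2 with equal part sizes. For the proposition, stage 3 can be replaced by any proof of Maclaurin's inequality. One must then still prune the graph, identify the polynomial, and carry the equality case back to the unpruned graph. Our proofs avoid these remaining steps as well.

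## IV. The SBG-Code Algorithm

### A. Sparse Encoding

As in the analysis of [1], let $r\triangleq N/M$ be an integer. The encoder draws $L$ independent graphs $G_1,\dots,G_L$. In $G_l$, the neighborhoods $B_{l,1},\dots,B_{l,M}$ of the right nodes form a uniformly random ordered partition of $\{1,\dots,N\}$ into sets of size $r$.

Equivalently, fix one such partition $Q_1,\dots,Q_M$, draw independent uniform permutations $\pi_1,\dots,\pi_L$ of $\{1,\dots,N\}$, and put

$$B_{l,m}=\pi_l^{-1}(Q_m). \tag{2}$$

The two descriptions agree because every ordered partition arises from the same number of permutations.

Let $t_1,\dots,t_N$ be distinct nonnegative numbers. This covers both choices in [1], namely $t_n=2\cos(n\omega)$ with $0<\omega\le\pi/(2N)$, and $t_n=n/N$. Each right node supplies two measurements,

$$y^{(1)}_{l,m}=\Big|\sum_{n\in B_{l,m}}x_n\Big|,\qquad y^{(2)}_{l,m}=\Big|\sum_{n\in B_{l,m}}t_nx_n\Big|. \tag{3}$$

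Thus $T=2ML$, and the hardware constraint holds when $r\le R$.

### B. Phaseless Decoding

The decoder treats every right node with a nonzero measurement as a singleton.

> **Algorithm 1: SBG-Code decoder [1]**
>
> 1. For each $l$, initialize $\hat{\boldsymbol z}^{(l)}=\boldsymbol 0$.
> 2. For each $(l,m)$ whose two measurements are not both zero, find $n$ with $t_n=y^{(2)}_{l,m}/y^{(1)}_{l,m}$, and write $y^{(1)}_{l,m}$ into entry $n$ of $\hat{\boldsymbol z}^{(l)}$.
> 3. Output a candidate $\hat{\boldsymbol z}^{(l)}$ with the most nonzero entries.

At a multiton, the ratio may be undefined or may match no $t_n$. Any convention may then be used, such as rounding or skipping, provided that the node writes at most one entry. Ties in step 3 are broken arbitrarily.

## V. Theoretical Analysis for SBG-Code

### A. Main Results

For $1\le K\le\min\{M,N\}$, define

$$\lambda\triangleq r^K\binom MK\Big/\binom NK. \tag{4}$$

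The first result justifies the use of equal-size groups. In it, $r=N/M$ need not be an integer.

**Proposition 1** (cf. [1, Prop. 1]). *Let $G$ be a bipartite graph with $N$ left nodes, none of them isolated, and $M$ right nodes of degrees $r_1,\dots,r_M$. If $S$ is a uniformly random set of $K$ left nodes, then*

$$P(G\text{ is an NM-graph})\le\lambda. \tag{5}$$

*For $K\ge2$, equality holds if and only if $r_1=\dots=r_M=r$.*

*Proof:* Given in Appendix A.

The condition $K\ge2$ is not stated in [1], but it is necessary: for $K=1$, both sides of (5) equal one for every graph. We now turn to the main theorem.

**Theorem 1** (cf. [1, Thm. 1]). *Let $\boldsymbol x\in\mathbb C^N$ be any vector with $K\le M$ nonzero entries, encoded as in Section IV-A. Then Algorithm 1 outputs $\boldsymbol z=|\boldsymbol x|$ with probability exactly*

$$p=1-(1-\lambda)^L. \tag{6}$$

*Proof:* Given in Appendix B, which does not depend on Appendix A.

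Since (6) is exact, the word "exceeding" in [1, Thm. 1] must be read as "at least", in agreement with [1, App. B]. The theorem makes no genericity assumption, so cancellations within a multiton are allowed. By conditioning, it also holds for any random $\boldsymbol x$ that has $K$ nonzero entries and is independent of the graphs.

As an example, take $N=128$, $K=2$ and $M=L=4$. Then $\lambda=96/127$ and $p=1-(31/127)^4\approx99.645\%$, the value reported in [1].

### B. Analysis of Sample Complexity

If $K=1$, then $p=1$, so let $K\ge2$. Two given left nodes share a right node of $G_l$ with probability $(r-1)/(N-1)\le1/M$. Appendix B shows that $G_l$ contains a multiton with probability $1-\lambda$. A union bound over the pairs in $S$ therefore gives

$$1-\lambda\le\frac{K(K-1)}{2M}. \tag{7}$$

For the choice $M=K^2$ made in [1], the right-hand side is less than $1/2$, so $p>1-2^{-L}$. Given a target $p_0\in(0,1)$, put $c\triangleq2\log_2[(1-p_0)^{-1}]$. Since $T=2K^2L$, we have $p>p_0$ whenever

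$$T\ge cK^2. \tag{8}$$

The corresponding condition in [1] is $T\ge1.51\,cK^2$, where the constant $1.51$ also corresponds to base-two logarithms. As in [1], this choice of $M$ presumes that $K^2$ divides $N$, and the hardware must support $r=N/K^2$ simultaneous beams.

## VI. Conclusions

We gave short proofs of the noiseless guarantees for SBG-Code. The recovery probability comes from choosing $K$ groups and one node in each. The optimality of equal-size groups comes from a single deletion step, which handles overlapping groups and the equality case together. The $\mathcal O(K^2)$ sample complexity comes from a union bound over pairs.

## Appendix A: Proof of Proposition 1

Call a set of left nodes *separated* if no two of its members share a neighbor, and let $a_k(G)$ be the number of separated sets of size $k$. The probability in (5) is $a_K(G)/\binom NK$. We prove by induction on $M$ that

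$$a_k(G)\le\binom Mk r^k \tag{9}$$

for all $N\ge0$ and $k\ge0$, with the conventions $0^0=1$ and $\binom Mk=0$ for $k>M$. The two sides agree when $k\le1$. They both vanish when $M=1$ and $k\ge2$.

Let $M,k\ge2$. Choose *any* right node $m$, and delete it together with its $r_m$ neighbors. The remaining graph $G'$ has $M-1$ right nodes and no isolated left node. Its ratio of left to right nodes is $s\triangleq(N-r_m)/(M-1)\ge0$, so that $r_m=s+M(r-s)$. A separated set of $G$ consists of a separated set of $G'$ and at most one deleted left node. Hence

$$\begin{aligned}
a_k(G)&\le a_k(G')+r_m\,a_{k-1}(G')\\
&\le\binom{M-1}{k}s^k+\big(s+M(r-s)\big)\binom{M-1}{k-1}s^{k-1}\\
&=\binom Mk\big(s^k+ks^{k-1}(r-s)\big)\\
&\le\binom Mk r^k.
\end{aligned} \tag{10}$$

The second line is the induction hypothesis. The third uses Pascal's rule and $M\binom{M-1}{k-1}=k\binom Mk$. The last holds because $u\mapsto u^k$ is strictly convex on $[0,\infty)$, so it lies above its tangent line at $s$ and meets that line only at $s$. This proves (9).

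For $2\le k\le M$, equality in (9) forces $s=r$, that is, $r_m=r$. Since $m$ was arbitrary, all right degrees equal $r$.

Conversely, suppose that all right degrees equal $r$. The $M$ neighborhoods cover $N=Mr$ left nodes, so they are disjoint. A separated $k$-set is then a choice of $k$ neighborhoods and one node in each, which gives equality in (9). ∎

## Appendix B: Proof of Theorem 1

If $G_l$ is an NM-graph, each $n\in S$ gives the measurement pair $(|x_n|,t_n|x_n|)$ at its own right node, and all other pairs vanish. Hence $\hat{\boldsymbol z}^{(l)}=\boldsymbol z$, which has $K$ nonzero entries. Otherwise, $S$ meets fewer than $K$ of the disjoint sets $B_{l,m}$. Only those right nodes can write an entry, so $\hat{\boldsymbol z}^{(l)}$ has fewer than $K$ nonzero entries. Thus Algorithm 1 outputs $\boldsymbol z$ exactly when some $G_l$ is an NM-graph.

By (2), $G_l$ is an NM-graph exactly when $\pi_l(S)$ has at most one element in each $Q_m$. The sets $\pi_1(S),\dots,\pi_L(S)$ are independent and uniform among the $\binom NK$ subsets of size $K$. Exactly $\binom MK r^K$ of these subsets have the required property: choose $K$ of the sets $Q_m$, and then one of the $r$ elements of each. The graphs are therefore NM-graphs independently, each with probability $\lambda$, and at least one of them is an NM-graph with probability $1-(1-\lambda)^L$. ∎
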